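# A Graded-Precision Sketching Design and Matching Lower Bounds for Heavy Key Detection in Network Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A traffic monitor can miss a heavy key or report a light one, and the two errors rarely matter equally. LD-Sketch of Huang and Lee misses no heavy hitter or heavy changer and uses $O(\frac H\epsilon\log\frac1\delta)$ words, where $H$ is the ratio of the traffic volume to the threshold $\phi$. We determine how many bits are needed for a per-key miss probability $\beta$ and a per-key false positive probability $\delta$, both in $[0,1/4]$. For heavy hitters among $n$ keys and $k=H/\epsilon$, the answer is

$$\Theta\Big(H\log\frac nH+k\log\min\Big\{\frac nk,\frac1\delta\Big\}+k\log\min\Big\{\epsilon\phi,\log\frac1{\min\{\beta,\delta\}}\Big\}\Big),$$

up to $O(1)$ additional words. For heavy changers, $\min\{\beta,\delta\}$ replaces $\delta$ in the middle term. These bounds concern a single worker and a known volume bound, with $H\ge2$, $\epsilon\phi\ge16$ and $n\ge100k$. The lower bound requires $\epsilon\le1/2$ or $\beta\le\delta$, and it holds even for expected space. Our data structure, GP-Sketch, attains the bounds with $O(1)$ expected amortized update time and $O(H)$ expected detection time on a word RAM with rank and select.

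## 1. Introduction

Network operators watch for flows that carry a large volume (heavy hitters) and flows whose volume shifts sharply between two periods (heavy changers). A false alarm can be dismissed after inspection, whereas a missed flow is never inspected. A detector should therefore be able to make misses much rarer than false alarms. Two costs stand in the way:

- *Long keys.* Short fingerprints save memory, but they collide.
- *Long counters.* Sampled counters save memory, but they can undercount.

Huang and Lee [11] proposed LD-Sketch, which has no false negatives. Their Theorems 1 and 2 bound its expected size in words and its detection time by $O(k\log\frac1\delta)$, and its update time by $O(\log\frac1\delta)$. For heavy hitters, optimal bit bounds are known at two extremes. Wang [18] showed that the Misra–Gries algorithm [14] is optimal among deterministic algorithms that also return estimates. Bhattacharyya, Dey and Woodruff [5] settled the case in which the whole answer may be wrong with constant probability. Neither result gives the cost of making just one of the two errors rare or impossible.

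This paper determines that cost. Under the assumptions of Section 2.1, we prove three results.

- We design *GP-Sketch*, whose counters gain precision as they grow (Theorems 1 and 2). For heavy hitters, a miss probability $\beta$ adds only $O(\log\log\frac1\beta)$ bits per entry, with no $\log k$ overhead. For example, let $H$ and $\delta$ be constant, $\beta=1/k$ and $n=\phi=k^2$. The methods of [4, 5, 14] then take order $k\log k$ bits, and GP-Sketch takes $O(k\log\log k)$.
- We prove matching lower bounds whenever $\epsilon\le1/2$ or $\beta\le\delta$ (Theorem 4). This includes every detector without false negatives. The bounds separate the two problems: the cost per entry grows as $\log\log\frac1\beta$ for heavy hitters and as $\log\frac1\beta$ for heavy changers, until exact storage becomes cheaper.
- We show that merely listing $6H$ keys that always include the heavy hitters takes $\Omega(H\log\frac nH+H\log\phi)$ bits (Theorem 3). Wang [18, footnote 3] left the list-only bound open, even for deterministic algorithms and lists of length $H$.

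Section 2 defines the problem. Section 3 presents GP-Sketch, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Table 1 collects the notation. Logarithms are binary, and $1/0=\infty$.

Table 1: Notation.

| Notation | Meaning |
|---|---|
| $n$ | number of possible keys |
| $S(x)$ | sum of the values of key $x$ in an epoch |
| $D(x)$ | absolute difference of $S(x)$ between two epochs |
| $U$ | known bound on the total value in an epoch |
| $\phi$, $\epsilon$ | threshold and approximation parameter |
| $H$, $k$ | $U/\phi$ and $H/\epsilon$ |
| $\beta$, $\delta$ | miss and false positive probabilities |
| $\rho$ | $\min\{\beta,\delta\}$ |
| $w$ | word length, $\Theta(\log(nU))$ |

### *2.1. Heavy Key Detection*

An *epoch* is a sequence of items $(x,v)$, where $x\in[n]$ and $v$ is a positive integer. Its values sum to at most $U$. The input is fixed independently of the detector's random choices.

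In heavy hitter detection, $x$ is *heavy* if $S(x)\ge\phi$ and *light* if $S(x)\le(1-\epsilon)\phi$. Heavy changer detection reads two epochs and uses $D(x)$ in place of $S(x)$. An *$(\epsilon,\beta,\delta)$-detector* makes one pass and reports at most $6H$ keys, so that on every input:

- each heavy key is missed with probability at most $\beta$;
- each light key is reported with probability at most $\delta$.

Throughout, $U$ and $\phi$ are integers and

$$0<\epsilon\le1,\qquad 0\le\beta,\delta\le\tfrac14,\qquad H\ge2,\qquad\epsilon\phi\ge16,\qquad n\ge100k.\tag{1}$$

Our bounds use a *fingerprint length* $F$ and a *precision* $P$, both at least one:

$$F(\sigma)=\log\min\{n/k,\;1/\sigma\},\qquad P(\rho)=\log\min\{\epsilon\phi,\;\log(1/\rho)\}.$$

The upper bounds are for a word RAM with constant-time arithmetic, random words, and rank and select within a word.

The lower bounds allow much more. The state is any nonempty bit string. Transitions and reports may depend arbitrarily on the position in the stream and on a free random string $\omega$. The *expected space* is the maximum, over inputs and positions, of the expected length of the state.

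### *2.2. Our Approach: Overview*

As in [5], a small table finds candidate keys, and a larger table over hashed keys estimates their sums. Each table is a Space-Saving summary [13] with batched eviction [2, 3] and randomly rounded counters [4].

Uniform rounding must be fine enough for the largest counter, which wastes bits on all the others. We refine the rounding as a counter grows, adapting the accelerated counters of [5]. That work amplifies a constant success probability by repetition. We prove an exponential tail bound for a single table, so no repetition is needed.

## 3. Local Detection

### *3.1. Data Structure*

A *graded table* has a key domain $[N]$, an accuracy $\Delta\in[1,U]$ that is a power of two, and a failure probability $\eta\in[0,1/4]$. Let $l=\lceil2U/\Delta\rceil$, and let $\Lambda$ be the least power of two that is at least $\min\{\Delta,\,7\ln(3/\eta)\}$.

Counter values lie on a grid. *Zone* $0$ is $[0,\Delta)$, and zone $j\ge1$ is $[2^{j-1}\Delta,2^j\Delta)$. The grid points in zone $j$ are the multiples of $g_j$, where

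$$g_0=\Delta/\Lambda,\qquad g_j=\max\{1,\;g_0/4^j\}.$$

Every zone boundary is a multiple of every $g_j$. For an integer $z$ in zone $j$, the function Round$(z)$ rounds up to a multiple of $g_j$ with probability $(z\bmod g_j)/g_j$, and rounds down otherwise. The result is a grid point with expectation $z$.

The table consists of an associative array $A$, a *floor* $m$, and a total $V$. Initially $A$ is empty and $m=V=0$. The estimate $\hat S(y)$ is $A[y]$ if $y$ is stored, and $m$ otherwise.

**Algorithm 1** Updating a graded table with $(y,v)$

```
1: c  = current estimate of y
2: c' = Round(c + v)
3: if V + c' - c > 2U then
4:     halt: ignore this item and all later items of the epoch
5: V = V + c' - c
6: if c' > m then A[y] = c'
7: if A has 2l entries then
8:     m = the l-th largest value in A
9:     remove every entry whose value is at most m
```

### *3.2. Heavy Key Detection*

GP-Sketch keeps two independent graded tables per epoch. The *candidate table* receives each item $(x,v)$. The *fingerprint table* has accuracy $\Delta$ and receives $(h(x),v)$, where $h:[n]\to[R]$ is an independent 2-universal hash function. Let $\tilde S(x)$ be its estimate for $h(x)$.

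A *candidate* is a key stored in a candidate table with value at least $7\phi/8$. We report a candidate $x$ as a heavy hitter if $\tilde S(x)\ge\phi-4\Delta$. For heavy changers, we take the candidates of both epochs and report those with $|\tilde S^1(x)-\tilde S^2(x)|\ge\phi-4\Delta$. Superscripts denote epochs.

### *3.3. Analysis*

#### *3.3.1. Error Rates*

Eviction and rounding both cause error. Lemma 1 controls eviction, and Lemma 2 bounds the combined error.

**Lemma 1.** *A graded table always satisfies $lm+\sum_{y\in A}(A[y]-m)\le V\le2U$. In particular, $m\le\Delta$.*

**Lemma 2.** *For each key $y$, with probability at least $1-\eta$,*

$$S(y)-\Delta\le\hat S(y)\le S(y)+2\Delta.$$

#### *3.3.2. Complexities*

Few counters can reach a high zone, so their extra precision costs little.

**Lemma 3.** *A graded table can be stored in $O(l\log(2+N/l)+l\log\Lambda+w)$ bits in the worst case. An estimate takes $O(1)$ expected time, and an update takes $O(1)$ expected amortized time. Initializing the table or listing its entries takes $O(l)$ time.*

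### *3.4. Parameter Selection*

All tables use $\eta=\rho/8$. The accuracy of a candidate table is the largest power of two not exceeding $\phi/8$. The accuracy $\Delta$ of a fingerprint table is the largest power of two not exceeding $\epsilon\phi/16$.

Set $\sigma=\delta$ for heavy hitters and $\sigma=\rho$ for heavy changers, and let $R=\lceil4U/(\Delta\sigma)\rceil$. If $\sigma=0$ or $R\ge n$, we instead take $R=n$ and let $h$ be the identity.

**Theorem 1.** *Under (1), GP-Sketch is an $(\epsilon,\beta,\delta)$-detector for heavy hitters whose worst-case space is*

$$O\big(H\log(n/H)+kF(\delta)+kP(\rho)+w\big)\text{ bits}.$$

*After $O(k)$ initialization time per epoch, an update takes $O(1)$ expected amortized time and detection takes $O(H)$ expected time. The probability that any light key is reported is at most $6H\delta$.*

**Theorem 2.** *Under (1), GP-Sketch is an $(\epsilon,\beta,\delta)$-detector for heavy changers whose worst-case space is*

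$$O\big(H\log(n/H)+kF(\rho)+kP(\rho)+w\big)\text{ bits}.$$

*The other conclusions of Theorem 1 also hold.*

### *3.5. Comparisons with Existing Techniques*

Table 2: Space in bits for heavy hitters, omitting $O(1)$ words.

| Method | Guarantee | Space |
|---|---|---|
| LD-Sketch [11] | $\beta=0$; see below | $O(kw\log\frac1\delta)$, expected |
| Misra–Gries [14] | $\beta=\delta=0$ | $O(k\log\frac nk+k\log(\epsilon\phi))$ |
| Bhattacharyya et al. [5] | whole list correct with constant probability; unit values | $O(H\log n+k\log H)$ |
| Ben Basat et al. [4] | estimates only; $\rho>0$ | $O(k\log k+k\log\frac1\delta+k\log\log\frac1\rho)$ |
| GP-Sketch | any $\beta,\delta\in[0,\frac14]$ | $O(H\log\frac nH+kF(\delta)+kP(\rho))$ |

LD-Sketch never reports keys below $(1-\epsilon)\phi$, and its $\delta$ applies to keys below $(1-\epsilon/2)\phi$. An $(\epsilon/2,0,0)$-detector has all of these guarantees, and GP-Sketch provides one in $O(k)$ words. At this zero-error setting, our space bound is that of Misra–Gries. The new fact there is that randomization cannot reduce even the expected space.

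With $\delta=1/(60H)$ and $\beta=4^{-H}$, Theorem 1 matches the space of [5] up to $O(1)$ words. It also lowers the probability of missing any heavy hitter from a constant to $2^{-H}$. Compared with [4], it removes the $k\log k$ term.

## 4. Lower Bounds and the Ordering of Data Items

All hard inputs in this section have unit values.

### *4.1. The Cost of Keys*

The first two terms follow from standard arguments for membership filters [8] and heavy hitters [5]. Call an algorithm a *$\beta$-lister* if it outputs at most $6H$ keys and misses each heavy hitter with probability at most $\beta$.

**Lemma 4.** *Under (1), the expected space is*

*(a) $\Omega(H\log(n/H))$ for a $\beta$-lister;*

*(b) $\Omega(kF(\delta))$ for an $(\epsilon,\beta,\delta)$-detector of heavy hitters;*

*(c) $\Omega(kF(\beta))$ for an $(\epsilon,\beta,\delta)$-detector of heavy changers.*

Part (c) reflects a difference between the problems. A collision can only raise a sum, but it can hide a change.

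### *4.2. The Cost of Counters*

The third term depends on the order in which items arrive. A *schedule* is a $T\times a$ matrix of bits with at most $r$ ones in each row. Rows represent rounds and columns represent keys. A column is *high* if it has at least $7T/8$ ones, and *low* if it has at most $T/8$.

**Lemma 5.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $T=2^L$ with $L\ge L_0$, and let $1\le r\le a\le100r$. Suppose that an algorithm reads a schedule row by row and then accepts a set of columns, and that on every schedule:*

*(i) each high column is rejected with probability at most $4^{-T}$;*

*(ii) the expected number of accepted low columns is at most $a/4$.*

*Then, on some schedule, its state after some row has expected length at least $caL$.*

The proof builds on Aden-Ali, Han, Nelson and Yu [1], who use an information cost from [7]. Like them, we randomize the input at $L$ time scales, charge information to each scale, and condition on intermediate states. They perturb a single scale, which moves a count by a fraction of order $1/L$, and they assume that both errors are tiny.

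We perturb all scales together, using a product density of the classical Riesz type. The perturbation turns a low column into a high one, yet leaves the distribution of the final state *exactly* unchanged. This is why only one error has to be tiny.

**Lemma 6.** *Under (1) with $\epsilon\le1/2$, an $(\epsilon,\beta,\delta)$-detector of heavy hitters has expected space $\Omega(kP(\rho))$.*

### *4.3. Tight Bounds*

**Theorem 3.** *Let $H\ge2$, $\phi\ge16$, $n\ge100H$ and $0\le\beta\le1/4$. Every $\beta$-lister has expected space*

$$\Omega\big(H\log(n/H)+H\log\min\{\phi,\log(1/\beta)\}\big),$$

*even if each input consists of exactly $U$ items of value one.*

**Theorem 4.** *Assume (1), and assume that $\epsilon\le1/2$ or $\beta\le\delta$. Every $(\epsilon,\beta,\delta)$-detector has expected space*

$$\Omega\big(H\log(n/H)+kF(\sigma)+kP(\rho)\big),$$

*where $\sigma=\delta$ for heavy hitters and $\sigma=\rho$ for heavy changers.*

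**Discussion.** Take $\beta=0$, as LD-Sketch does, and a constant $\delta>0$. Up to $O(1)$ words, heavy hitters then cost $\Theta(H\log\frac nH+k\log(\epsilon\phi))$ bits, and heavy changers cost $\Theta(k\log\frac nk+k\log(\epsilon\phi))$ bits. Ruling out misses thus costs as much as exact counters in both problems. Only for heavy changers does it also cost as much as $k$ exact keys.

## 5. Related Work

**Counter-based techniques.** Weighted updates in constant time were obtained in [2, 3]. The closest algorithms to ours are [4], which combines Space-Saving with fingerprints and sampled counters, and [5]. Theorem 1 in the arXiv version of [5] states a $\log\log\frac1\delta$ dependence on a two-sided failure probability $\delta$. Its table, however, stores hash values from a range larger than $1/\delta$. Lemma 4(b) shows that the resulting $\log\frac1\delta$ cost is unavoidable for large key domains.

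**Sketch-based techniques.** Count-Min [9], LD-Sketch [11] and MV-Sketch [17] reduce their error probability by adding rows, which multiplies both space and update time. Sublime [16] shortens counters by a variable-length encoding. Our memory layout follows the ideas of compact variable-length dictionaries [6].

**Lower bounds.** Nelson and Yu [15] established the $\log\log\frac1\delta$ cost of one approximate counter. Aden-Ali et al. [1] extended it to many counters with relative error $O(1/\log\log\frac1\delta)$. Both works use one probability for the two directions of error. Wang's bound [18] is for deterministic algorithms and worst-case space. Indyk, Narayanan and Woodruff [12] study estimates that are never too small. For the error measure used here, their streaming bound is $\Omega(k)$ bits.

## 6. Conclusions

In the range of Theorem 4, GP-Sketch uses optimal space for both heavy hitters and heavy changers, up to a constant factor and $O(1)$ words. We do not claim tightness when $\epsilon>1/2$ and $\delta<\beta$, and we do not treat the distributed scheme of [11]. The results are asymptotic: the constant in Lemma 5 is extremely small, and we have not evaluated GP-Sketch on traffic traces.

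## Appendix: Proofs

We write $\mathrm{Ent}$ for entropy and $\mathrm{MI}$ for mutual information. The weights $4^{-|s|}$ sum to one over nonempty bit strings $s$, so every state $M$ satisfies

$$\mathrm{Ent}(M\mid\omega)\le2\,E|M|.\tag{2}$$

### *Proof of Lemma 1*

We use the left side as a potential. It starts at zero, and Lines 5–6 increase both it and $V$ by $c'-c$.

Suppose Lines 8–9 raise the floor by $d$. The term $lm$ grows by $ld$. The contributions of the $l$ largest entries each fall by $d$, and no other contribution grows. Hence the potential does not increase.

Line 3 ensures $V\le2U$, so $m\le2U/l\le\Delta$. □

### *Proof of Lemma 2*

We show that the rounding variance of a key stays bounded however large its sum becomes. We use Freedman's inequality [10]: if a martingale starts at zero, has steps of absolute value at most $g$, and has conditional variances summing to at most $\Sigma$, then it reaches $t>0$ with probability at most $\exp(-t^2/(2\Sigma+2gt))$.

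Consider Algorithm 1 without Lines 3–4. Since $c$ is a grid point, $c'\ge c$, so $V$ never decreases. If the final $V$ is at most $2U$, this run coincides with the real one.

Let $Z(y)$ be the sum of the rounding errors $c'-c-v$ over the items of $y$. An eviction replaces $\hat S(y)$ by the maximum of $\hat S(y)$ and the new floor, which raises it by at most the rise in the floor. Therefore, at all times and with $S(y)$ denoting the sum so far,

$$S(y)+Z(y)\le\hat S(y)\le S(y)+Z(y)+m.\tag{3}$$

If $\Lambda=\Delta$, all rounding is exact and $V\le U$. The claim then follows from (3) and Lemma 1. So assume $\Lambda<\Delta$, which implies $\Lambda\ge7\ln(3/\eta)$.

Define the nonincreasing function $\gamma$ by $\gamma(z)=g_0/4^j$ in zone $j$ and $\gamma(z)=g_0$ for $z<0$. Each rounding error has conditional mean zero and absolute value at most $g_0$. The point $c+v$ lies at most $v$ above the grid point below it, and there is no error where the spacing is one. Thus the conditional variance is at most $v\,\gamma(c+v)$.

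Stop the martingale $Z(y)$ when $|Z(y)|\ge\Delta$. Before that time, consider an item that raises the true sum of $y$ from $s-v$ to $s$. By (3), $c+v\ge s-\Delta$, so its conditional variance is at most

$$v\,\gamma(s-\Delta)\le\int_{s-v-\Delta}^{s-\Delta}\gamma(z)\,dz.$$

These intervals do not overlap. The variances therefore sum to at most

$$\int_{-\Delta}^\infty\gamma(z)\,dz=g_0\Delta\Big(2+\sum_{j\ge1}2^{j-1}4^{-j}\Big)=\tfrac52g_0\Delta.$$

By Freedman's inequality, $|Z(y)|$ reaches $\Delta$ with probability at most $2e^{-\Lambda/7}$.

The rounding errors of all keys together have conditional variances summing to at most $g_0U$. Hence $\Pr\{V>2U\}\le e^{-U/(4g_0)}\le e^{-\Lambda/7}$. The two bad events have total probability at most $3e^{-\Lambda/7}\le\eta$. Outside them, (3) and Lemma 1 give the claim. □

### *Proof of Lemma 3*

We encode each entry in few bits and pack the entries into blocks of expected length $O(w)$. Put $f=\log(2+N/l)+\log\Lambda$. In our uses $N\le n$, so $f=O(w)$.

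*Values.* Encode a value $c$ in zone $j$ by $j$ in unary, followed by the integer $c/g_j\le8^j\Lambda$. This takes $O(1+j+\log\Lambda)$ bits. We have $j\le c/\Delta$. There are at most $2l$ entries, so by Lemma 1 their values sum to at most $4U$. The zone numbers thus sum to at most $2l$, and all values fit in $O(lf)$ bits.

*Keys.* Fix a prime $p$ between $\max\{N,l\}$ and twice that number. Choose a random affine permutation $\pi$ of $\mathbb Z_p$, and store it with its inverse. Cut $\mathbb Z_p$ into at most $l$ intervals of length at most $\lceil p/l\rceil$, called *buckets*. Represent $y$ by the offset of $\pi(y)$ within its bucket, using $O(f)$ bits.

*Layout.* Group every $u=\lceil w/f\rceil$ consecutive buckets into a *block*. A block stores the concatenation of its buckets, each with one leading bit, and a parallel bit vector marking where they start. Both strings are kept in linked lists of words from a preallocated pool. The total space is $O(lf+w(l/u+1))=O(lf+w)$ in the worst case.

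*Access.* To read or change the entry of $y$, scan the words of its block and locate its bucket by rank and select. Then decode that bucket and, if needed, rewrite the block. Each entry occupies $O(1)$ words.

The contents of $A$ are independent of $\pi$, and $\pi$ maps two distinct keys to a uniform pair of distinct residues. Another key therefore shares the bucket of $y$ with probability $O(1/l)$, and its block with probability $O(u/l)$. In expectation, the bucket has $O(1)$ entries and the block has $O(uf+w)=O(w)$ bits. An access thus takes $O(1)$ expected time. Initialization or a full scan takes $O(l)$ time.

*Eviction.* The new floor is at most $\Delta$ by Lemma 1, so capping values at $\Delta$ does not change it. Copy the integers $\min\{A[y],\Delta\}/g_0\le\Lambda$ into a packed array of $O(lf)$ bits, and run quickselect in place. One more scan removes the evicted entries. This takes $O(l)$ expected time. Fewer than $l$ entries survive, so at least $l$ updates precede each eviction. □

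### *Proof of Theorems 1 and 2*

We bound the failure probability for a fixed key, and then add up the table sizes.

*List size.* A candidate exceeds its table's floor by at least $3\phi/4$. By Lemma 1, each epoch has at most $8H/3$ candidates, so at most $6H$ keys are reported.

*Errors.* Fix $x$. In one epoch, the other keys with hash value $h(x)$ have expected total at most $U/R$. By Markov's inequality, this total exceeds $\Delta$ with probability at most $\sigma/4$. It is zero if $h$ is the identity. Applying Lemma 2 conditionally on $h$ gives

$$\Pr\{\tilde S(x)<S(x)-\Delta\}\le\rho/8,\tag{4}$$

$$\Pr\{\tilde S(x)-S(x)\notin[-\Delta,3\Delta]\}\le\rho/8+\sigma/4.\tag{5}$$

A heavy key of either kind has sum at least $\phi$ in some epoch. By Lemma 2, its estimate in that candidate table is at least $7\phi/8$, except with probability $\rho/8$. Such an estimate exceeds the floor, so the key is stored and is a candidate.

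By (4), a heavy hitter is therefore missed with probability at most $\rho/4\le\beta$. Since $(1-\epsilon)\phi+4\Delta<\phi-4\Delta$, (5) shows that a light key passes the final test with probability at most $\rho/8+\delta/4\le\delta$.

For heavy changers, apply (5) to both epochs. Except with probability $3\rho/4$, the estimated difference is within $4\Delta$ of $D(x)$, and then the final test is correct for a heavy or light key. Including the candidate step, either error has probability at most $7\rho/8$.

The candidates are independent of $h$ and the fingerprint tables. A union bound over the candidates gives the bound $6H\delta$.

*Complexities.* Apply Lemma 3. A fingerprint table has $l=\Theta(k)$, $\log(2+R/l)=O(F(\sigma))$ and $\log\Lambda=O(P(\rho))$. A candidate table has $l=\Theta(H)$ and $\log\Lambda=O(P(\rho)+\log\frac1\epsilon)$. Since $H\log\frac1\epsilon\le k$, the space bounds follow. An item updates two tables. Detection scans the candidate tables and requests $O(H)$ estimates. □

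### *Proof of Lemma 4*

Each part recovers partial information about random keys from the state.

Given $a\le k$, reserve one dummy key and form $a$ disjoint groups of $g=\lfloor(n-1)/a\rfloor\ge99$ other keys. Choose $x_i$ uniformly and independently from group $i$. Feed $\tau$ copies of each $x_i$, and let $M$ be the resulting state. Suppose that $(\omega,M)$ determines a subset $\Gamma_i$ of each group such that

$$\Pr\{x_i\in\Gamma_i\}\ge\tfrac34,\qquad\frac1{ag}\sum_iE|\Gamma_i|\le q\le\tfrac12.$$

An independent copy of $x_i$ would lie in $\Gamma_i$ with probability $E|\Gamma_i|/g$. Let $d$ denote binary relative entropy. Independence of the $x_i$, data processing and convexity of $d$ give

$$\mathrm{Ent}(M\mid\omega)\ge\sum_i\mathrm{MI}(x_i;\omega,M)\ge a\,d(\tfrac34\,\|\,q)=\Omega(a\log(1/q)).$$

By (2), it remains to choose $\tau$, $a$ and $\Gamma_i$.

(a) Take $\tau=\phi$ and $a=\lfloor H\rfloor$. Complete the epoch to $U$ items with the dummy key, and let $\Gamma_i$ be the reported keys in group $i$. Each $x_i$ is heavy, and at most $6H\le12a$ keys are reported. So $q=12/g$ works.

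(b) Take $\tau=\lceil\epsilon\phi\rceil\le\phi$ and $a=\lfloor U/(2\tau)\rfloor=\Theta(k)$. Put a key $x$ of group $i$ in $\Gamma_i$ if it would be reported after $\phi-\tau$ further copies of $x$. The total is at most $U/2+\phi\le U$. The key is heavy if $x=x_i$ and light otherwise. So $q=1/g+\delta$ works.

(c) Use the same $\tau$ and $a$ in the first epoch. Put $x$ in $\Gamma_i$ if it would *not* be reported after a second epoch of $\phi$ copies of $x$. The key is light if $x=x_i$ and heavy otherwise. So $q=1/g+\beta$ works. □

### *Proof of Lemma 5*

We draw a schedule whose columns are usually low, and find a column about which the algorithm remembers little. We then reweight the distribution so that this column is usually high while the final state keeps its law.

Let $\kappa=200$. We will choose a small absolute constant $\alpha>0$, and then a large $L_0$.

**Step 1: The distribution.** View the rounds $1,\dots,T$ as the leaves of a complete binary tree. A *node* means an internal node, identified with its interval $I$ of rounds. Its left and right halves are $I^-$ and $I^+$. Note that $\sum_I|I|=TL$.

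Give every node an independent uniform vector $\xi_I\in\{-1,1\}^a$, independent of $\omega$. Node $I$ is *active* in round $t$ if $t\in I^-$. Set

$$Y_{t,i}=\sum_{I:\,t\in I^-}\xi_{I,i}.$$

Row $t$ has ones in the columns with $Y_{t,i}\ge\kappa\sqrt L$. If there are more than $r$ such columns, the row is instead all zero. Thus a row depends only on the signs of its active nodes.

Let $\mu$ be the joint law of $\omega$ and the signs. Expectations and norms refer to $\mu$. Let $M_t$ be the state after row $t$. Assume, for a contradiction, that

$$\sum_t\mathrm{Ent}(M_t\mid\omega)\le\alpha^2aTL/12.\tag{6}$$

Chebyshev's inequality gives $\Pr\{Y_{t,i}\ge\kappa\sqrt L\}\le\kappa^{-2}$. By Markov's inequality, a column fails to be low with probability at most $8\kappa^{-2}$. By (ii), the expected fraction of accepted columns is at most $\frac14+8\kappa^{-2}\le\frac13$. Hence at least $a/3$ columns are accepted with probability at most $1/2$. Call these columns *good*.

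**Step 2: Conditional biases.** Let $M_I^{\rm in}$ and $M_I^{\rm out}$ be the states just before and just after the rounds of $I$. Define two collections of variables:

- $\mathcal F_I$ consists of $\omega$ and the signs of all nodes that properly contain $I$ or lie entirely before $I$.
- $\mathcal O_I$ consists of $\omega$, the signs of all nodes $J\not\subseteq I$, and $M_I^{\rm out}$.

Put $b_{I,i}=E[\xi_{I,i}\mid\mathcal O_I]$.

Let $\Pi_I$ consist of $\omega$, $M_I^{\rm in}$ and the signs of the proper ancestors of $I$. It is determined by $\mathcal F_I$. The state $M_I^{\rm out}$ is a function of $\Pi_I$ and the signs of the nodes contained in $I$. Given $\mathcal O_I$, those signs are therefore uniform over the assignments that produce $M_I^{\rm out}$ from $\Pi_I$. So $b_{I,i}$ is a function of $(\Pi_I,M_I^{\rm out})$. This has two consequences:

(F1) $b_{I,i}=E[\xi_{I,i}\mid\mathcal F_I,M_I^{\rm out}]$.

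(F2) If $J\not\subseteq I$, then $\mathcal O_I$ determines $\xi_J$ and $b_{J,i}$. It also determines $M_T$.

For (F2), note that $\mathcal O_I$ determines all rows outside $I$. It thus determines all states up to $M_I^{\rm in}$ and from $M_I^{\rm out}$ onward. These include $M_J^{\rm in}$ and $M_J^{\rm out}$, because $J$ contains $I$ or is disjoint from it.

**Step 3: Some good column has small biases.** Given $\mathcal F_I$, the coordinates of $\xi_I$ are independent and uniform. By (F1), Pinsker's inequality and superadditivity,

$$\tfrac12\sum_iE\,b_{I,i}^2\le\mathrm{MI}(\xi_I;M_I^{\rm out}\mid\mathcal F_I).\tag{7}$$

Fix $t$. Let $\mathcal A_t$ be the signs of the nodes active in round $t$, and let $\mathcal B_t$ be the signs of the nodes lying entirely after $t$. A node active in a later round is of one of these two kinds. So for $t\in I^+$, the state $M_I^{\rm out}$ is a function of $(\omega,\mathcal A_t,M_t,\mathcal B_t)$, and

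$$\mathrm{MI}(\xi_I;M_I^{\rm out}\mid\mathcal F_I)\le\mathrm{MI}(\xi_I;\mathcal A_t,M_t,\mathcal B_t\mid\mathcal F_I)=\mathrm{MI}(\xi_I;M_t\mid\mathcal F_I,\mathcal A_t).\tag{8}$$

The equality is the chain rule with two vanishing terms. First, $\xi_I$ is independent of $(\mathcal F_I,\mathcal A_t)$, since $I$ is inactive in round $t$. Second, $\mathcal B_t$ is independent of $(\xi_I,\mathcal F_I,\mathcal A_t,M_t)$.

The nodes with $t\in I^+$ are nested, and $\mathcal F_J$ includes $\mathcal F_I$ and $\xi_I$ whenever $J\subsetneq I$. By the chain rule, the right sides of (8) over these nodes sum to at most $\mathrm{Ent}(M_t\mid\omega)$. Now sum over $t$. Each node is counted $|I|/2$ times, so (6) and (7) give

$$\sum_i\sum_I|I|\,E\,b_{I,i}^2\le4\sum_t\mathrm{Ent}(M_t\mid\omega)\le\alpha^2aTL/3.$$

Some good column $i$ therefore has $\sum_I|I|\,E\,b_{I,i}^2\le\alpha^2TL$. Fix it, and write $\chi_I=\xi_{I,i}$ and $b_I=b_{I,i}$. By Cauchy–Schwarz,

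$$\sum_I|I|\,\|b_I\|_2\le\alpha TL.\tag{9}$$

**Step 4: Reweighting.** Let $\theta=8\kappa/\sqrt L$, which is at most $1/4$ for large $L_0$. Define

$$W=\prod_I\big(1+\theta(\chi_I-b_I)\big),\qquad W_t=\prod_{I\ni t}\big(1+\theta(\chi_I-b_I)\big).$$

Each factor lies in $[1/2,3/2]$, so $0<W\le2^T$.

Let $\mathcal T$ be a set of nodes closed under taking ancestors. Let $f$ be a bounded function of $\omega$, $M_T$ and the signs of the nodes in $\mathcal T$. We claim that

$$E[Wf]=E\Big[f\prod_{I\in\mathcal T}\big(1+\theta(\chi_I-b_I)\big)\Big].\tag{10}$$

To see this, remove the factors of the nodes outside $\mathcal T$ one at a time, smallest interval first. When $I$ is removed, no proper descendant of $I$ remains. By (F2), $\mathcal O_I$ determines $f$ and all the other remaining factors. The factor of $I$ has conditional mean one given $\mathcal O_I$, so removing it does not change the expectation.

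Taking $\mathcal T=\emptyset$ shows that $\nu=W\mu$ is a probability measure under which $(\omega,M_T)$ has the same law as under $\mu$. Since $i$ is good,

$$\nu\{\text{column }i\text{ is accepted}\}\le\tfrac12.\tag{11}$$

Let $X_t$ be the entry of the schedule in row $t$ and column $i$. Taking $\mathcal T=\{I:I\ni t\}$ gives $E[WX_t]=E[W_tX_t]$.

**Step 5: Comparison with independent biased signs.** Let $W_t^0=\prod_{I\ni t}(1+\theta\chi_I)$. Write $\bar E$ for expectation over $\mu$ and a uniform round $t$. We show that $W_t$ is close to $W_t^0$ on average.

For $J\subsetneq I$, (F2) shows that $\mathcal O_J$ determines $b_I$, so $E[b_Ib_J]=E[b_I\chi_J]$. The $\chi_J$ are orthonormal, and hence

$$\Big\|\sum_{J\subsetneq I}|J|\chi_J\Big\|_2^2\le\sum_{j\ge1}2^j\big(2^{-j}|I|\big)^2=|I|^2.$$

By Cauchy–Schwarz, $|b_I|\le1$ and (9),

$$\bar E\Big(\sum_{I\ni t}b_I\Big)^2=\frac1T\sum_I\Big(|I|\,Eb_I^2+2E\Big[b_I\sum_{J\subsetneq I}|J|\chi_J\Big]\Big)\le\frac3T\sum_I|I|\,\|b_I\|_2\le3\alpha L.\tag{12}$$

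Put $\ell_t=\ln(W_t^0/W_t)$. By the mean value theorem, node $I$ contributes $\theta b_I/(1+\theta u)$ to $\ell_t$ for some $|u|\le2$. This differs from $\theta b_I$ by at most $4\theta^2|b_I|$. So (9) and (12) give

$$\bar E|\ell_t|\le\theta\sqrt{3\alpha L}+4\theta^2\alpha L=8\kappa\sqrt{3\alpha}+256\kappa^2\alpha.$$

We have $(W_t^0-W_t)_+\le W_t^0\min\{1,|\ell_t|\}\le W_t^0\sqrt{|\ell_t|}$. Also, $E(W_t^0)^2=(1+\theta^2)^L\le e^{64\kappa^2}$. Therefore

$$\bar E\,(W_t^0-W_t)_+\le e^{32\kappa^2}\big(8\kappa\sqrt{3\alpha}+256\kappa^2\alpha\big)^{1/2}\le0.01,\tag{13}$$

where we choose $\alpha$ small enough for the last inequality. This choice does not depend on $L$, $a$ or $r$.

**Step 6: The column becomes high.** Under the measure $W_t^0\mu$, all signs are independent. The signs $\chi_I$ with $I\ni t$ have mean $\theta$, and the rest are uniform. We have $X_t=1$ unless one of three events occurs.

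- Fewer than $L/4$ nodes are active in round $t$. For uniform $t$ their number is binomial with parameters $L$ and $1/2$, so this has probability at most $4/L$.
- At least $L/4$ nodes are active, but $Y_{t,i}<\kappa\sqrt L$. Here $Y_{t,i}$ has mean at least $2\kappa\sqrt L$ and variance at most $L$, so the probability is at most $\kappa^{-2}$.
- At least $r$ other columns reach the threshold. Their expected number is at most $a\kappa^{-2}$, so the probability is at most $100\kappa^{-2}$.

For large $L_0$, it follows that $\bar E[W_t^0X_t]\ge0.99$. By (13) and Step 4, $\bar E[WX_t]\ge0.98$. Under $\nu$, column $i$ thus has at most $0.02T$ zeros in expectation. It fails to be high with probability at most $0.16$.

With (11), column $i$ is both high and rejected with $\nu$-probability at least $1/4$. Since $W\le2^T$, this event has $\mu$-probability at least $2^{-T-2}>4^{-T}$. Under $\mu$ the schedule is independent of $\omega$, so this contradicts (i).

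Hence (6) is false. By (2), some $t$ has $E|M_t|\ge\alpha^2aL/24$, and some fixed schedule attains this bound. □

### *Proof of Lemma 6*

We turn a detector into an algorithm for Lemma 5.

Let $\lambda=\min\{\epsilon\phi,\log(1/\rho)\}$. If $\lambda<2^{L_0+1}$, then $P(\rho)=O(1)$ and Lemma 4(b) suffices. Otherwise, let $T=2^L$ be the largest power of two not exceeding $\lambda/2$. Then $L\ge L_0$, $L=\Omega(P(\rho))$ and $\rho\le4^{-T}$. Set

$$s=\lceil2\epsilon\phi/T\rceil,\qquad Q=sT,\qquad z=\lfloor(1-\epsilon)\phi-Q/8\rfloor,\qquad r=a=\lfloor(U-z)/Q\rfloor.$$

We have $2\epsilon\phi\le Q\le3\epsilon\phi$. Since $\epsilon\le1/2$, we get $z\ge0$ and $z+Q\le(1+2\epsilon)\phi\le U$. Thus $a\ge1$. Moreover $z\le U/2$, so $k/12\le a\le k/2$.

Suppose first that $\rho=\beta$. Read the schedule row by row. For each entry in column $i$, feed $s$ copies of key $i$ if the entry is one, and $s$ copies of a dummy key otherwise. At the end, accept column $i$ if key $i$ would be reported after $z$ further copies. Each such input has total $aQ+z\le U$.

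A low column gives a sum of at most $z+Q/8\le(1-\epsilon)\phi$. A high column gives a sum of at least

$$z+7Q/8\ge(1-\epsilon)\phi+3Q/4-1\ge\phi.$$

So (i) and (ii) hold.

If instead $\rho=\delta$, feed key $i$ on zeros and the dummy key on ones. Accept column $i$ if key $i$ would *not* be reported after $z$ further copies. High columns now give light keys and low columns give heavy keys, so (i) and (ii) hold again.

In both cases, Lemma 5 gives expected space $\Omega(aL)=\Omega(kP(\rho))$. □

### *Proof of Theorem 3*

Here the bound on the list length takes the place of the false positive guarantee.

The first term is Lemma 4(a). It also covers the second term when $\lambda=\min\{\phi,\log(1/\beta)\}$ is less than $2^{L_0+1}$. Otherwise, let $T$ be the largest power of two not exceeding $\lambda/2$, and set

$$s=\lfloor2\phi/T\rfloor,\qquad r=\lfloor H/2\rfloor\ge1,\qquad a=100r<n.$$

For each one in column $i$, feed $s$ copies of key $i$. Pad every row to $sr$ items with a dummy key. This gives $srT\le U$ items, and we pad the end to exactly $U$. Accept the columns whose keys are listed.

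A high column gives a sum of at least $\frac78sT\ge\frac78\cdot\frac32\phi>\phi$. It is therefore rejected with probability at most $\beta\le4^{-T}$. At most $6H\le24r\le a/4$ columns are accepted. Lemma 5 gives expected space $\Omega(H\log\lambda)$. □

### *Proof of Theorem 4*

It suffices to bound the space below by each term separately.

A heavy hitter detector is a $\beta$-lister, so Lemma 4(a) and (b) give the first two terms. If $\epsilon\le1/2$, Lemma 6 gives the third. Otherwise $\rho=\beta$ and $k\le2H$, and Theorem 3 gives it.

A heavy changer detector with an empty first epoch detects heavy hitters, so it obeys the same bounds. It also obeys Lemma 4(c). Since $F(\rho)=\max\{F(\beta),F(\delta)\}$, the theorem follows. □
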